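# Leverage Scores or Their Square Roots: The Cost of Linear Methods for Online Active Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which responses must be queried to maintain a $(1+\epsilon)$-approximate least squares solution on a stream, with failure probability $\delta\le 1/128$. Singh, Musco and Chunara analyzed sampling by online leverage scores. They found that the square roots of these scores do better in experiments, and left their analysis open. We show that both scores are forced on every *linear* method, one that chooses its queries without looking at the responses and outputs a linear function of them. On every stream, such a method must query a row of leverage score $\tau$ with probability $\Omega(\min\{1,\tau/(\epsilon\delta),\sqrt{\tau/\epsilon}\})$, except on rows that hold at most an $8\epsilon$ fraction of the total leverage. The same holds for online scores, with a logarithmic loss in both the rate and the fraction. Conversely, this rate suffices up to a logarithmic factor.

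We also determine the worst-case cost of being accurate simultaneously on all prefixes whose singular values lie in $[1,\kappa]$. Let $d,\kappa\ge2$, $\epsilon\le1/128$ and $N=d\log\kappa/\epsilon$. For constant $\delta$ and $n\ge N^{1+\Omega(1)}$ rows, the cost is $\Theta(\sqrt{nN})$ queries for sampling and reweighting, $\Theta(\min\{N^2,\sqrt{nN}\})$ for linear methods, and $\Theta(N\log N)$ in general.

**Keywords:** active learning, linear regression, root leverage scores, lower bounds

## 1. Introduction

Which responses *must* a learner query in order to keep a near-optimal least squares fit while the data points stream past? Rows $a_1,\dots,a_n$ of a matrix $A\in\mathbb R^{n\times d}$ arrive in order, and the response $b_i$ can be queried only when $a_i$ arrives. The learner may store all rows. Both $A$ and $b$ are fixed in advance and are otherwise arbitrary.

Singh, Musco and Chunara show that, given $\lambda_{\min}(A^TA)$, sampling by online ridge leverage scores yields a $(1+\epsilon)$-approximation with probability $1-\delta$ from

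$$O\Big(\big(d\log d+\tfrac{d}{\delta\epsilon}\big)\log(1+\kappa^2(A))\Big)\tag{1}$$

responses. Their best method in experiments, however, samples by the *square roots* of the scores. They ask for an analysis of this variant, including its dependence on $n$ and $d$. They also aim for accuracy at any point of the stream, while (1) concerns one time fixed in advance.

We show that these issues are linked. For linear methods on long streams, the second term of (1) is optimal in all four of its parameters. As $\delta$ decreases, the best sampling rate grows in proportion to $1/\delta$ until it reaches the root leverage score. After that it grows at most logarithmically.

Our results go beyond earlier lower bounds in two respects. First, the bounds of Chen and Price (2019), Cohen et al. (2016) and Musco et al. (2022) are proved on specially constructed matrices. The closest one, by Musco et al. (2022), shows that solving a sampled and reweighted problem can require $\Omega(1/\delta)$ responses. Our Theorem 1 holds for *every* matrix, bounds the query probabilities row by row, and covers all linear estimators. Second, Theorem 3 gives the joint dependence on $n,d,\kappa,\epsilon,\delta$ and the number of times at which the solution is used. It shows that root leverage sampling, previously motivated by an asymptotic noise model (Ma et al., 2020), also has a worst-case optimality property.

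Our approach is to follow the influence of one response on the fitted values. In the full problem, a response with leverage score $\tau$ has influence $\sqrt\tau$. A linear method that sees it with probability $p$ must typically give it influence about $\sqrt\tau/p$. If this is well above $\sqrt\epsilon$, one outlier can ruin the fit. The method must then either make such outliers rare, which needs $p\gtrsim\tau/(\epsilon\delta)$, or make them harmless, which needs $p\gtrsim\sqrt{\tau/\epsilon}$.

## 2. Methodology

Let $A_t$ and $b_{\le t}$ contain the first $t$ rows and responses. Write
$$M_t=A_t^TA_t,\qquad H_t=A_tM_t^+A_t^T,\qquad \mathrm{OPT}_t=\min_x\|A_tx-b_{\le t}\|^2 .$$
The leverage score of row $i$ at time $t\ge i$ is $\tau_{i,t}=(H_t)_{ii}$. Its *online* leverage score is $\ell_i=\tau_{i,i}$. Throughout, $\epsilon,\delta\in(0,1)$ and $\log$ is the natural logarithm.

**Accuracy** A method reports a vector $\tilde x_t$ after each row. It *fails* at time $t$ if $\|A_t\tilde x_t-b_{\le t}\|^2>(1+\epsilon)\mathrm{OPT}_t$. By the Pythagorean theorem, this is equivalent to

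$$\|A_t\tilde x_t-H_tb_{\le t}\|^2>\epsilon\,\mathrm{OPT}_t .\tag{2}$$

Given $\lambda\ge0$, call $t$ *admissible* if $M_t\succeq\lambda I$. A method is *$(k,\delta)$-accurate* if, for every $b$ and every set of at most $k$ admissible times, the probability that it fails at one or more of them is at most $\delta$. The method is not told these times. The case $k=n$ asks for accuracy at all admissible times at once.

**Classes of methods** We compare three nested classes.

- An *unrestricted* method may use past responses to choose its queries, and may use any estimator.
- A *linear* method chooses its queries and matrices $C_t\in\mathbb R^{d\times t}$ using only the rows and its own coins. It reports $\tilde x_t=C_tb_{\le t}$, and the columns of $C_t$ at unqueried rows are zero. The queries may be dependent and the estimator may be biased.
- A *reweighting* method is a linear method that gives each row a permanent weight $W_{ii}\ge0$, equal to zero if the row is not queried. It uses $C_t=(A_t^TW_tA_t)^+A_t^TW_t$, where $W_t$ is the diagonal matrix of the first $t$ weights.

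All five methods compared by Singh et al. (uniform, threshold, leverage, unweighted leverage and root leverage) are reweighting methods.

### 2.1 Main Result

Define
$$\phi(x)=\min\Big\{1,\ \frac{x}{\epsilon\delta},\ \sqrt{\frac x\epsilon}\Big\},\qquad c_0=2^{-18}.$$
We have not optimized the constants.

**Theorem 1 (Necessary Sampling Rates on Every Stream)** *Let $A\ne0$ and $\delta\le2^{-7}$. Consider a linear method, which may know all of $A$ in advance. Let $p_i$ be the probability that it queries row $i$.*

*(a) Suppose that, for every $b$, it fails at time $t$ with probability at most $\delta$. Then*
$$\sum_{i\le t:\ p_i<c_0\phi(\tau_{i,t})}\tau_{i,t}\ \le\ 8\epsilon\sum_{i\le t}\tau_{i,t}.$$

*(b) Suppose that the hypothesis of (a) holds for each $t$ separately. Let $\Lambda=\sum_i\ell_i$ and $h=\lceil\log_2\Lambda\rceil+2$. Then*
$$\sum_{i:\ p_i<c_0\phi(\ell_i/(4h))}\ell_i\ \le\ 32\,\epsilon h\,\Lambda .$$

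Part (a) with $t=n$ also applies to offline active regression. Part (b) is informative when $\epsilon<1/(32h)$. Under the usual bound $\Lambda=O(d\log\kappa)$, we have $h=O(\log(d\log\kappa))$. Some exceptional set is unavoidable, because rows of total leverage $\epsilon/8$ can be ignored (Lemma 6).

For the converse, let $o_i$ be scores computed from $a_1,\dots,a_i$ such that $o_i\ge\tau_{i,t}$ for all admissible $t\ge i$. The choice $o_i=\ell_i$ works for $\lambda=0$, where every time is admissible.

> **Algorithm 1** (parameters $\epsilon,\delta$ and a threshold $\theta\in(0,1]$)
>
> Let $L=\log(4d/\delta)$, $\ c_1=8L+\frac{64}{\epsilon\delta}$ and $c_2=\sqrt{\frac{64L}{\epsilon\log(e/\theta)}}$. For each row $i$:
>
> 1. Let $p_i^{\rm lev}=\min\{1,c_1o_i\}$.
> 2. Let $p_i^{\rm root}=c_2\sqrt{o_i}$ if this is at most $\theta$, and $p_i^{\rm root}=1$ otherwise.
> 3. Query $b_i$ independently with probability $p_i=\min\{p_i^{\rm lev},p_i^{\rm root}\}$. If it is queried, give the row weight $1/p_i$.
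> 4. Report the weighted least squares solution.

**Theorem 2 (Sufficient Sampling Rates on Every Stream)** *Algorithm 1 is $(1,\delta)$-accurate on every stream. So are the two algorithms that always use $p_i^{\rm lev}$ or always use $p_i^{\rm root}$.*

With $o_i=\ell_i$ and $\theta=1$, Algorithm 1 has $p_i=O(L)\,\phi(\ell_i)$. This matches the rate in Theorem 1(b) up to logarithmic factors. With the same choices, $p_i^{\rm root}$ is the root leverage rule of Singh et al. for a particular oversampling constant. Both theorems are proved in Appendix B.

### 2.2 The Worst-Case Number of Queries

Now consider streams with $\|A\|_2\le\kappa$, and take $\lambda=1$. After scaling, this is the setting of (1), where the smallest eigenvalue is known. The *cost* of a method is its largest expected number of queries over these streams and all $b$.

**Theorem 3 (Cost of Accuracy at $k$ Times)** *Let $d\ge2$, $\kappa\ge2$ and $\epsilon,\delta\le2^{-7}$. Put $N=d\log\kappa/\epsilon$. Let $n\ge N$, $1\le k\le n$ and $k'=\min\{k,N\}$. Define $F$ by the following table.*

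| Class | $F$ | Order of $F$ for $k=n$ and constant $\delta$ |
|---|---|---|
| Reweighting | $\min\{Nk/\delta,\ \sqrt{nN}\}$ | $\sqrt{nN}$ |
| Linear | $\min\{Nk'/\delta,\ \sqrt{nN}\}$ | $\min\{N^2,\sqrt{nN}\}$ |
| Unrestricted | $\min\{N\log(k'/\delta),\ n\}$ | $\min\{N\log N,\ n\}$ |

*(a) Every method in the class that is $(k,\delta)$-accurate on all these streams has cost $\Omega(F)$.*

*(b) Suppose that $n\ge N^{1+\eta}$ and $\delta\ge n^{-1/\eta}$ for some $\eta>0$. Then the class contains such a method with cost $O_\eta(F+d\log d\log\kappa)$. Without these two conditions, the bound holds with an absolute constant after $\sqrt{nN}$ is replaced by $\sqrt{nN\log(n/\delta)}$. The additive term can be dropped if $k/\delta\ge d$ or $\epsilon\log d\le1$.*

The proof is in Appendix C.

## 3. Consequences

**The main term of (1) is optimal for linear methods** Take $k=1$ and $n\ge N/\delta^2$ in Theorem 3. Every linear method then needs $\Omega(\frac d{\delta\epsilon}\log\kappa)$ responses. This remains true if accuracy is required only after the last row and $\lambda_{\min}(A^TA)$ is given exactly (Appendix C.1). Dependent sampling, shrinkage and revising the weights afterwards cannot improve it.

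**The two scores cover the whole range** Under the conditions of Theorem 3(b), and up to its additive term, the better of leverage sampling and root leverage sampling is an optimal reweighting method. Here the root rule rounds large probabilities up to one. Without rounding, it loses at most a factor $O(\sqrt{\log(n/\delta)})$.

**Maintaining a solution is much harder than maintaining a spectral approximation** Online leverage score sampling gives a spectral approximation at all times with only logarithmic dependence on $n$ (Cohen et al., 2016; Goranci et al., 2026). For the regression solution, every reweighting method needs $\Omega(\sqrt{nN})$ responses. The dependence on $n$ disappears if the method delays its updates. Reaching $N\log N$ on long streams also requires leaving the class of linear methods.

## 4. Conclusion and Discussion

Up to logarithmic factors and an exceptional set of rows, linear methods must sample at the smaller of a leverage rate and a root leverage rate. The root rate is the smaller one whenever $\tau>\epsilon\delta^2$. This gives a distribution-free reason to use root leverage scores, although we do not claim that it accounts for the test errors measured by Singh et al.

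Two questions remain. We do not know whether the factors of $h$ in Theorem 1(b) are needed. Also, our hard responses for $k>1$ grow geometrically from one tested time to the next, so accuracy at all times may be cheaper when the residual grows slowly.

## Appendix A. Intermediate Results

For a linear method, write $\tilde H_t=A_tC_t$. This random matrix does not depend on $b$, and $\tilde H_te_i=0$ unless row $i$ is queried. Since $\mathrm{OPT}_t\le\|b_{\le t}\|^2$, condition (2) shows that the method fails whenever

$$\|(\tilde H_t-H_t)b_{\le t}\|^2>\epsilon\|b_{\le t}\|^2.\tag{3}$$

A bound on the failure probability for every $b$ also holds for a random $b$ that is independent of the method's coins. In Lemmas 4 and 5 we assume $\delta\le2^{-7}$.

### A.1 Queried Rows Must Carry the Influence of the Others

**Lemma 4** *Suppose that a linear method fails at time $t$ with probability at most $\delta$ for every $b$. Let $0\preceq D\preceq H_t$, and let $B\subseteq[t]$ satisfy $\beta:=\sum_{i\in B}D_{ii}\ge8\epsilon\operatorname{tr}D$. Then, with probability at least $7/8$,*
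$$\sum_{i\in B}\sqrt{D_{ii}}\,\|\tilde H_te_i\|\ge\beta/2 .$$

**Proof** Let $\Delta=\tilde H_t-H_t$, let $P$ be the coordinate projection onto $B$, and put $K=PD^{1/2}$. Then $\|K\|_F^2=\beta$. Take an orthonormal basis $(v_j)$ of right singular vectors of $K$, and set $b_{\le t}=\sum_j\sigma_jKv_j$ with independent uniform signs $\sigma_j$. The vectors $Kv_j$ are orthogonal, so $\|b_{\le t}\|^2=\beta$.

For fixed coins, $X=\|\Delta b_{\le t}\|^2$ satisfies $\mathbb E_\sigma X=\|\Delta K\|_F^2$ and $\mathbb E_\sigma X^2\le3(\mathbb E_\sigma X)^2$. By the Paley–Zygmund inequality, $X\ge\|\Delta K\|_F^2/2$ with probability at least $1/12$. Hence (3) gives
$$\Pr\big[\|\Delta K\|_F^2>2\epsilon\beta\big]\le12\delta\le1/8.$$
Outside this event,
$$\Big|\sum_{i\in B}(D\Delta)_{ii}\Big|=\big|\operatorname{tr}(D^{1/2}\Delta K)\big|\le\sqrt{\operatorname{tr}D}\,\sqrt{2\epsilon\beta}\le\beta/2 .$$
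Since $DH_t=D$, it follows that $\sum_{i\in B}(D\tilde H_t)_{ii}\ge\beta/2$. Finally, $(D\tilde H_t)_{ii}\le\|De_i\|\|\tilde H_te_i\|$ and $\|De_i\|^2\le D_{ii}$. ■

### A.2 Heavy-Tailed Responses Expose Large Influences

We do not know how a method divides the influence among its queried rows, and the division may depend on its coins. We therefore use responses whose tails decay like $1/x$. The chance that a row causes a failure is then proportional to its influence, so only the total matters.

**Lemma 5** *Let $0=t_0<t_1<\dots<t_k$. Suppose that, for every $b$, a linear method fails at one or more of $t_1,\dots,t_k$ with probability at most $\delta$. Let $B$ be a nonempty union of sets $B_v\subseteq(t_{v-1},t_v]$, and put $Y_i=\|\tilde H_{t_v}e_i\|$ for $i\in B_v$. Let $\rho_i>0$ for $i\in B$, and put $\rho=\sum_{i\in B}\rho_i$. Assume that*

*(i) $p_i\le2^{-8}\min\{1,\sqrt{\rho_i/\epsilon}\}$ for all $i\in B$, and*

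*(ii) $\sum_{i\in B}\sqrt{\rho_i}\,Y_i\ge\rho/8$ with probability at least $3/4$.*

*Then $q:=\max_v\sum_{i\in B_v}p_i\ \ge\ c_0\,\rho/(\epsilon\delta)$.*

**Proof** Rows with $p_i=0$ have $Y_i=0$ almost surely. We omit them below, leaving $\rho$ unchanged. By (ii), $q>0$.

Every $i\in B_v$ has $\tau_{i,t_v}\le\epsilon$. Otherwise, by (3), the method would fail on $b=e_i$ whenever it skips row $i$, and this has probability $1-p_i>\delta$.

*Much of the influence is large.* Put $y_i=\sqrt{\rho_i}/(64p_i)$. Since $Y_i=0$ unless $i$ is queried,
$$\mathbb E\sum_{i}\sqrt{\rho_i}\,Y_i\mathbf 1[Y_i\le y_i]\le\sum_i\sqrt{\rho_i}\,y_ip_i\le\rho/64.$$
By Markov's inequality and (ii), with probability at least $1/2$ the coins satisfy

$$\sum_{i:\,Y_i>y_i}\sqrt{\rho_i}\,Y_i\ge\rho/16.\tag{4}$$

*The responses.* Let $R_i$ be independent and uniform on $(0,1)$. Define
$$\bar z_i=\frac{4\sqrt\epsilon}{y_i}=256\,p_i\sqrt{\frac{\epsilon}{\rho_i}},\qquad \mu_i=\frac{1}{512\,q}\sqrt{\frac{\rho_i}{\epsilon}},\qquad z_i=\min\Big\{\bar z_i,\frac{\mu_i}{R_i}\Big\}.$$
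By (i), $z_i\le1$. For $0<x\le\bar z_i$ we have $\Pr[z_i\ge x]=\min\{1,\mu_i/x\}$. Therefore $\mathbb Ez_i^2\le2\mu_i\bar z_i=p_i/q$, and $\sum_{i\in B_v}\mathbb Ez_i^2\le1$ for each $v$. Set $b_i=2^v\sigma_iz_i$ for $i\in B_v$, with independent uniform signs $\sigma_i$. All other responses are zero.

Fix the coins, and call $i$ a *hit* if $z_iY_i\ge4\sqrt\epsilon$. Hits are independent. If $Y_i>y_i$, then $4\sqrt\epsilon/Y_i<\bar z_i$, so $i$ is a hit with probability $\min\{1,\sqrt{\rho_i}Y_i/(2^{11}\epsilon q)\}$. Under (4), some hit therefore occurs with probability at least $1-\exp(-\rho/(2^{15}\epsilon q))$.

*A hit often causes a failure.* Condition also on the first hit being $i\in B_v$. This restricts each earlier $z_j$ to lie below a threshold and leaves the later ones unchanged. So $\mathbb Ez_j^2$ does not increase for any $j\ne i$, and
$$\mathbb E\sum_{j\le t_v,\ j\ne i}b_j^2\le\sum_{u=1}^v4^u\le\tfrac43\,4^v .$$
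With conditional probability at least $2/3$, we thus have $\|b_{\le t_v}\|^2\le5\cdot4^v$. This event does not depend on the signs.

Let $\Delta=\tilde H_{t_v}-H_{t_v}$. Whatever the other variables are, at least one value of $\sigma_i$ gives
$$\|\Delta b_{\le t_v}\|\ge2^vz_i\|\Delta e_i\|\ge2^v\big(z_iY_i-\sqrt{\tau_{i,t_v}}\big)\ge3\cdot2^v\sqrt\epsilon .$$
By (3), the conditional probability of failure is at least $1/3$.

Combining the three steps,
$$\delta\ge\tfrac16\big(1-\exp(-\rho/(2^{15}\epsilon q))\big).$$
Hence $\rho/(2^{15}\epsilon q)\le-\log(1-6\delta)\le8\delta$. ■

### A.3 Ignoring Rows of Small Total Leverage

**Lemma 6** *Let $B\subseteq[t]$ satisfy $\sum_{i\in B}\tau_{i,t}\le\beta\le1/8$. If $x$ is $(1+\beta)$-approximate for the problem on the rows $[t]\setminus B$, then it is $(1+8\beta)$-approximate for the problem on $[t]$.*

**Proof** We have $\|A_Bz\|^2\le\beta\|A_tz\|^2$ for all $z$. So the remaining rows have Gram matrix $M'\succeq(1-\beta)M_t$. Let $x'$ and $x^*$ be optimal for the reduced and full problems. Put $r=b_{\le t}-A_tx^*$ and $z=x'-x^*$. The normal equations give $M'z=-A_B^Tr_B$, and hence
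$$(1-\beta)\|A_tz\|^2\le z^TM'z\le\sqrt\beta\,\|A_tz\|\,\|r\|.$$
The hypothesis on $x$ gives $(1-\beta)\|A_t(x-x')\|^2\le\beta\|r\|^2$. By the triangle inequality,
$$\|A_t(x-x^*)\|^2\le\frac{4\beta}{(1-\beta)^2}\|r\|^2\le8\beta\,\mathrm{OPT}_t.\qquad ■$$

### A.4 Concentration

We use the matrix Chernoff bound of Tropp (2012). Suppose that independent positive semidefinite matrices of dimension at most $d$ have norm at most $R$, and that their expectations sum to $I$. Then their sum is $\succeq I/2$ except with probability at most $de^{-1/(8R)}$.

We also use the inequality of Kearns and Saul (1998); see Berend and Kontorovich (2013) for a proof. For $\xi\sim\mathrm{Bernoulli}(p)$ with $0<p<1/2$, and all real $x$,
$$\mathbb Ee^{x(\xi-p)}\le\exp\Big(\frac{(1-2p)x^2}{4\log((1-p)/p)}\Big).$$
The passage to vectors below is a standard Gaussian averaging argument, as in Hsu et al. (2012).

**Lemma 7** *Let $\xi_i\sim\mathrm{Bernoulli}(p_i)$ be independent, with $p_i>0$, and let $v_i$ be fixed vectors. Put $Z=\sum_i(\xi_i-p_i)v_i$ and $V=\sum_i\|v_i\|^2/\log(e/p_i)$. If $V>0$, then $\Pr[\|Z\|^2>x]\le\sqrt2\,e^{-x/(4V)}$.*

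**Proof** Put $\nu_i=1/\log(e/p_i)$. We claim that $\mathbb Ee^{x(\xi_i-p_i)}\le e^{\nu_ix^2/2}$. For $p_i\le1/5$, this follows from the Kearns–Saul inequality because $(1-p_i)^2\ge ep_i$. For $p_i>1/5$, it follows from Hoeffding's lemma because $\nu_i\ge1/4$.

For a standard Gaussian vector $g$,
$$\mathbb Ee^{\|Z\|^2/(4V)}=\mathbb E\,e^{g^TZ/\sqrt{2V}}\le\mathbb E\exp\Big(\sum_i\frac{\nu_i(g^Tv_i)^2}{4V}\Big)\le\mathbb Ee^{g_1^2/4}=\sqrt2 .$$
The last inequality is Jensen's, with weights $\nu_i\|v_i\|^2/V$. Markov's inequality finishes the proof. ■

## Appendix B. Main Results for Every Stream

### B.1 Proof of Theorem 1

We first show that, under the hypothesis of (a), every $D$ with $0\preceq D\preceq H_t$ satisfies

$$\sum_{i\le t:\ p_i<c_0\phi(D_{ii})}D_{ii}\le8\epsilon\operatorname{tr}D.\tag{5}$$

Let $B$ be the index set of this sum and let $\beta$ be its value. Suppose that $\beta>8\epsilon\operatorname{tr}D$. Apply Lemma 5 with the single time $t$ and with $\rho_i=D_{ii}$. Condition (i) holds by the definition of $B$, and Lemma 4 gives (ii). Thus $\sum_{i\in B}p_i\ge c_0\beta/(\epsilon\delta)$. But every $i\in B$ has $p_i<c_0D_{ii}/(\epsilon\delta)$, which is a contradiction. This proves (5), and $D=H_t$ gives part (a).

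For part (b), we split each online score among a few matrices to which (5) applies. For $s\le t$, define
$$D_{s,t}=H_s-A_sM_t^+A_s^T .$$
The subtracted matrix is a principal submatrix of the projection $H_t$, and its range lies in the range of $H_s$. Hence $0\preceq D_{s,t}\preceq H_s$. The diagonal entries of $D_{s,t}$ are $\tau_{i,s}-\tau_{i,t}$. In particular, leverage scores never increase with time, and

$$\operatorname{tr}D_{s,t}=\operatorname{rank}A_s-\operatorname{rank}A_t+\sum_{s<j\le t}\tau_{j,t}\le\sum_{s<j\le t}\ell_j.\tag{6}$$

Let $\Lambda_t=\sum_{j\le t}\ell_j$ and $T(x)=\max\{0\le t\le n:\Lambda_t\le x\}$. Let $\mathcal D$ be the indexed family consisting of $H_n$ and the matrices
$$D_{T(x),\,T(x+2^{l-1})},\qquad 0\le l\le h-2,\quad x\in(0,2^{h-2})\text{ an odd multiple of }2^{l-1}.$$
Indices with $T(x)=0$ are omitted. For each $l$, the intervals $(T(x),T(x+2^{l-1})]$ are disjoint. By (6) and $\operatorname{tr}H_n\le\Lambda$, we get
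$$\sum_{D\in\mathcal D}\operatorname{tr}D\le h\Lambda .$$

Fix a row with $p_i<c_0\phi(\ell_i/(4h))$, so that $\ell_i>0$. For $0\le l\le h-1$, round $\Lambda_i$ up to a multiple $x_l$ of $2^{l-1}$, and put $s_l=T(x_l)$. Then $i\le s_0\le\dots\le s_{h-1}=n$.

By (6), $\operatorname{tr}D_{i,s_0}\le1/2$. Hence $D_{i,s_0}\preceq H_i/2$, which gives $\tau_{i,s_0}\ge\ell_i/2$. Therefore
$$\frac{\ell_i}2\le\tau_{i,n}+\sum_{l=0}^{h-2}\big(\tau_{i,s_l}-\tau_{i,s_{l+1}}\big).$$
Either $x_{l+1}=x_l$, or $x_l$ is an odd multiple of $2^{l-1}$ and $x_{l+1}=x_l+2^{l-1}$. So the nonzero terms on the right are entries $D_{ii}$ of distinct members of $\mathcal D$.

There are at most $h$ terms, so those of size at least $\ell_i/(4h)$ sum to at least $\ell_i/4$. Each of them satisfies $p_i<c_0\phi(D_{ii})$, because $\phi$ is nondecreasing. Summing over the rows and applying (5) to each member of $\mathcal D$ gives
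$$\frac14\sum_{i:\ p_i<c_0\phi(\ell_i/(4h))}\ell_i\le8\epsilon\sum_{D\in\mathcal D}\operatorname{tr}D\le8\epsilon h\Lambda.\qquad ■$$

### B.2 Proof of Theorem 2

The reduction to a spectral bound and a matrix product is the usual one (Woodruff, 2014; Singh et al.). Fix an admissible $t$. Let $U$ be an orthonormal basis for the column space of $A_t$. Its rows $u_i$ satisfy $\|u_i\|^2\le o_i$. Zero rows do not affect the estimator and are omitted from the sums below. Let $r$ be the optimal residual, and let $\xi_i$ indicate that row $i$ is queried.

In each of the three algorithms, a row with $p_i<1$ has one of two types:

1. $p_i=c_1o_i$.
2. $p_i=c_2\sqrt{o_i}\le\theta$, so that $p_i^2\log(e/p_i)\ge64Lo_i/\epsilon$.

Since $p\log(e/p)\le1$, both types have $p_i\ge8Lo_i$. Apply the matrix Chernoff bound with $R=1/(8L)$, after splitting the deterministic terms from rows with $p_i=1$ into small pieces. Except with probability $de^{-L}=\delta/4$, we have $U^TW_tU\succeq I/2$. On that event, because $U^Tr=0$,

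$$\|A_t\tilde x_t-H_tb_{\le t}\|=\|(U^TW_tU)^{-1}U^TW_tr\|\le2\|Z\|,\qquad Z=\sum_i(\xi_i-p_i)\frac{r_iu_i}{p_i}.\tag{7}$$

If $r=0$, we are done. Otherwise split $Z=Z_1+Z_2$ by type. It suffices that both squared norms are at most $\epsilon\|r\|^2/16$.

For the first part, $\mathbb E\|Z_1\|^2\le\|r\|^2/c_1$. By Markov's inequality, the bound fails with probability at most $\delta/4$. For the second part, Lemma 7 applies with $V\le\epsilon\|r\|^2/(64L)$, so the bound fails with probability at most $\sqrt2e^{-L}\le\delta/2$. The three failure probabilities sum to at most $\delta$. ■

## Appendix C. Proof of Theorem 3

### C.1 The Hard Stream

As in Cohen et al. (2016), the stream grows geometrically, so that every part of it matters at some time. Put $\gamma=64\epsilon\le1/2$.

The stream starts with $e_1,\dots,e_d$. Each of the first $d-1$ coordinates then receives $\lfloor\log\kappa/\gamma\rfloor$ *blocks*, one after another. The total number $J$ of blocks satisfies
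$$N/256\le J\le N/64 .$$
A block for coordinate $c$ consists of $w=\lfloor(n-d)/J\rfloor$ copies of a row $\alpha e_c$. We choose $\alpha>0$ so that $w\alpha^2=\gamma G$, where $G$ is the value of $(M_t)_{cc}$ at the end of the block. Zero rows fill the rest of the stream. Since $d\le N/64$ and $N\le n$, we have $n/2\le Jw\le n$.

Each block multiplies one diagonal entry of $M_t$ by $1/(1-\gamma)\le e^{2\gamma}$. Hence $\|A\|_2\le\kappa$. Also, $\lambda_{\min}(M_t)=1$ for all $t\ge d$.

The bounds for $k=1$ also cover online methods that only have to be accurate after row $n$. At time $t$, let such a method report what it would output if all remaining rows and responses were zero. This gives a $(1,\delta)$-accurate method on our stream, in the same class and with the same queries.

### C.2 Lower Bounds for Linear and Reweighting Methods

Let $m=\sum_ip_i$ on the hard stream. We may assume $m\le2^{-12}\sqrt{nN}$, since otherwise there is nothing to prove.

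Call a block *cheap* if its expected number of queries is at most $2m/J$. At least $J/2$ blocks are cheap. In a cheap block $j$, let $B^j$ be the set of rows with $p_i\le4m/(Jw)$. Then $|B^j|\ge w/2$, and these rows have $p_i\le8m/n$.

Put $\rho_i=\gamma/w$. Since $\rho_i/\epsilon=64/w\ge N/(4n)$,
$$p_i\le2^{-9}\sqrt{N/n}\le2^{-8}\min\{1,\sqrt{\rho_i/\epsilon}\}.$$
So these rows satisfy condition (i) of Lemma 5.

Let $s_j$ be the last time of block $j$, and let $c$ be its coordinate. Let $D$ be the rank-one projection onto $A_{s_j}e_c$. Then $D\preceq H_{s_j}$, and $D_{ii}=\rho_i$ on the block. Moreover, $\sum_{i\in B^j}\rho_i\ge32\epsilon$. Thus Lemma 4 applies to each $B^j$.

Take any family of cheap blocks, and let $\rho$ be the sum of $\rho_i$ over their sets $B^j$. The sets for which the conclusion of Lemma 4 fails have expected total weight at most $\rho/8$. By Markov's inequality, with probability at least $3/4$ their weight is at most $\rho/2$, and then

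$$\sum_j\sum_{i\in B^j}\sqrt{\rho_i}\,\|\tilde H_{s_j}e_i\|\ge\rho/4.\tag{8}$$

**Linear methods** Choose $K=\min\{k,\lceil J/2\rceil\}$ cheap blocks and test the method at their last times. Inequality (8) gives condition (ii), so Lemma 5 yields $2m/J\ge32c_0K/\delta$. Hence $m=\Omega(Nk'/\delta)$.

**Reweighting methods** If $k<J$, the preceding bound suffices. Otherwise use all cheap blocks, so that $\rho\ge16\epsilon J$. Cut each $B^j$ into at most $u=\lfloor k/J\rfloor$ consecutive pieces, each with at most
$$\lceil w/u\rceil\le2Jw/k+1\le3n/k$$
rows. Test the method at the last row of every piece. There are at most $k$ such times.

Consider a row $i$ of positive weight in block $j$, and a time $i\le t\le s_j$. All Gram matrices are diagonal, so
$$\|\tilde H_te_i\|=\frac{\alpha W_{ii}\sqrt{(M_t)_{cc}}}{(A_t^TW_tA_t)_{cc}}\ge\sqrt{1-\gamma}\,\|\tilde H_{s_j}e_i\|\ge\tfrac12\|\tilde H_{s_j}e_i\|.$$
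Here we used that the denominator is nondecreasing in $t$, because weights are permanent. Rows of weight zero have no influence at any time.

Thus (8) gives condition (ii) for the new test times. Each piece has at most $24m/k$ expected queries, so Lemma 5 yields $24m/k\ge16c_0J/\delta$. Hence $m=\Omega(Nk/\delta)$.

### C.3 Lower Bound for Unrestricted Methods

Let $K=\min\{k,J\}$. Form $K$ consecutive groups of $g=\lfloor J/K\rfloor$ blocks each. Independently for each group $v=1,\dots,K$, choose a uniform block, a uniform $\zeta\in\{0,1\}^w$ and a fair coin. On heads, the chosen block gets responses $2^v\zeta$. All other responses are zero. In either case, we test the method at the end of the chosen block. Put
$$Q=\min\{w/2,\ \log_2(K/(32\delta))\}.$$

Condition on the method's coins and on the choices for the groups before $v$. Let $q_j$ be the number of queries it would make in block $j$ if all responses in group $v$ were zero. Call the group *light* if the average of $q_j$ over its blocks is at most $Q/2$.

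In a light group, the chosen block has $q_j\le Q$ with probability at least $1/2$. Given such a block, with probability at least $2^{-Q}/2$ the vector $\zeta$ vanishes on those $q_j$ rows and has at least $w/4$ ones. The method then gives the same output for heads and for tails.

Let $b'$ and $b$ be the response vectors for heads and tails, up to the test time $t$. We have $\|b\|^2\le4^vw/3$ and $\|b'\|^2\le4^{v+1}w/3$. If the common output were accurate for both, (2) would give
$$\|H_t(b'-b)\|^2\le\epsilon(\|b\|+\|b'\|)^2\le3\epsilon4^vw .$$
However,
$$\|H_t(b'-b)\|^2=\frac{\gamma}{w}\,4^v\|\zeta\|_1^2\ge4\epsilon4^vw .$$
So a light group causes a failure with conditional probability at least $2^{-Q}/8$.

Summing over the position of the first failure gives
$$\delta\ge\frac{2^{-Q}}8\sum_{v=1}^K\big(\Pr[v\text{ is light}]-\delta\big).$$
The expected number of light groups is therefore at most $K\delta+8\delta2^Q\le K/2$.

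In a group that is not light, tails leads to more than $gQ/2$ queries. The expected total is thus at least
$$KgQ/8\ge JQ/16=\Omega\big(\min\{n,\ N\log(k'/\delta)\}\big),$$
where we used $K\ge k'/256$ and $\delta\le2^{-7}$. This completes part (a).

### C.4 Upper Bounds

Use the ridge scores $o_i=2a_i^T(M_i+I)^{-1}a_i$, as Singh et al. do. At an admissible $t\ge i$ we have $M_i+I\preceq2M_t$, so $o_i\ge\tau_{i,t}$. The determinant argument of Cohen et al. (2016) gives
$$\sum_io_i=2\sum_i\Big(1-\frac{\det(M_{i-1}+I)}{\det(M_i+I)}\Big)\le2\log\det(M_n+I)\le6\epsilon N.$$

**Reweighting methods** Apply Theorem 2 with $\delta/k$ in place of $\delta$, and take a union bound. The leverage rule has cost $O(Nk/\delta+d\log d\log\kappa)$.

By Cauchy–Schwarz, the root rule with $\theta=1$ has cost at most $c_2\sqrt{6\epsilon nN}=O(\sqrt{nN\log(n/\delta)})$. For general $\theta$, at most $6\epsilon Nc_2^2/\theta^2$ rows have their probability rounded up to one. Take $\theta=(N/n)^{1/4}$. Under the two conditions in (b), $L/\log(e/\theta)=O_\eta(1)$, so $c_2^2=O_\eta(1/\epsilon)$. The cost is then at most
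$$c_2\sqrt{6\epsilon nN}+6\epsilon Nc_2^2/\theta^2=O_\eta(\sqrt{nN}).$$

**Linear methods** For $k\le N$, use the method above. Otherwise, declare the first admissible time to be a *checkpoint*. After a checkpoint $s$, the next one is the first $t$ with $\sum_{s<i\le t}o_i>\epsilon/8$. Checkpoints depend only on the rows, and there are at most $1+48N$ of them.

Run the preceding method with accuracy $\epsilon/8$ and with $k$ replaced by $\lceil1+48N\rceil$. Always report the solution from the latest checkpoint. This method is linear. By Lemma 6, if it is $(1+\epsilon/8)$-approximate at every checkpoint, then it is $(1+\epsilon)$-approximate at every admissible time.

**Unrestricted methods** Querying everything costs $n$. By the union bound and the checkpoint argument, it remains to construct a $(1,\delta')$-accurate method of cost $O(N\log(1/\delta')+d\log d\log\kappa)$ for $\delta'\le\delta$.

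Let $R=\lceil\log_2(288/\delta'^2)\rceil$. Maintain independent samples with inverse probability weights $W^{(0)},\dots,W^{(R)}$. Sample $0$ uses probabilities $\min\{1,(8\log(4d/\delta')+1/\epsilon)o_i\}$, and the others use $\min\{1,160o_i/\epsilon\}$. Their total cost is as required.

At an admissible time $t$, let $x_0$ be the weighted least squares solution for $W^{(0)}$, and set
$$x_j=x_{j-1}+M_t^{-1}A_t^TW_t^{(j)}(b_{\le t}-A_tx_{j-1}),\qquad j=1,\dots,R.$$
Let $x^*$ be optimal. If $\mathrm{OPT}_t=0$, all iterates equal $x^*$ whenever the spectral bound used in (7) holds for sample $0$. This has probability at least $1-\delta'/4$.

Otherwise put $\chi_j=9\|A_t(x_j-x^*)\|^2/(\epsilon\,\mathrm{OPT}_t)$. By (7) and Markov's inequality, $\chi_0\le144/\delta'$ except with probability $\delta'/2$. Condition on such an $x_0$. Since
$$x_j-x^*=M_t^{-1}A_t^T(W_t^{(j)}-I)(b_{\le t}-A_tx_{j-1}),$$
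summing the variances gives
$$\mathbb E[\chi_j\mid x_0,\dots,x_{j-1}]\le\frac{9+\epsilon\chi_{j-1}}{160}\le\frac{\max\{1,\chi_{j-1}\}}{16}.$$
The variable $16^{\mathbf 1[\chi_j>1]}\max\{1,\chi_j\}$ is at most $1+16\chi_j$. Its conditional expectation is therefore at most $2\max\{1,\chi_{j-1}\}$.

Let $X$ count the indices $1\le j\le R$ with $\chi_j>1$. Iterating the last bound gives $\mathbb E\,16^X\le2^R\cdot144/\delta'$. Hence
$$\Pr[X\ge R/2]\le2^{-R}\cdot144/\delta'\le\delta'/2 .$$

So, with probability at least $1-\delta'$, more than half of $x_1,\dots,x_R$ lie within $r_0=\sqrt{\epsilon\,\mathrm{OPT}_t}/3$ of $x^*$ in the known norm $\|A_t\cdot\|$. We use the selection rule of Nemirovsky and Yudin (1983) and Hsu and Sabato (2016). Among balls that are centered at an iterate and contain a majority of the iterates, take the smallest, and report its center. This ball has radius at most $2r_0$ and contains an iterate within $r_0$ of $x^*$. Its center is therefore within $3r_0$ of $x^*$, as required.

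Finally, the additive term $d\log d\log\kappa=\epsilon N\log d$ appears only alongside $Nk/\delta$, $Nk'/\delta$ or $N\log(k'/\delta)$. Since $N\ge d$, each of these dominates it when $k/\delta\ge d$ or $\epsilon\log d\le1$. ■

## Appendix D. Related Work

**Randomized numerical linear algebra** Drineas et al. (2006) introduced leverage score sampling for regression. Cohen et al. (2016) introduced the online sampling problem and showed that spectral approximation must pay a logarithm of the condition number. Their lower bound concerns the rows kept, whereas our methods keep every row for free. Goranci et al. (2026) showed that online leverage score sampling maintains a spectral approximation even on adaptively chosen streams. We consider only streams that are fixed in advance. Ma et al. (2020) derived root leverage sampling by minimizing an asymptotic mean squared error in a linear model with noise.

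**Active regression and confidence** At constant failure probability, Chen and Price (2019) showed that offline least squares needs $\Theta(d/\epsilon)$ responses. Gajjar et al. (2026) extended the lower bound to ellipsoidal constraints. Chen et al. (2022) gave online algorithms for $\ell_p$ regression with $1\le p\le2$, using $\tilde O(\epsilon^{-1}d\log(n\kappa))$ queries for $p=2$ and a related condition number. Before boosting, their least squares algorithm is linear in our sense. So are the estimators of Chen and Price (2019) and Dereziński et al. (2018).

Musco et al. (2022) proved that sampling and solving has a $1/\delta^{p-1}$ dependence for $\ell_p$ regression, and that boosting avoids it. The analogous weakness of the empirical mean is classical (Catoni, 2012). So the gap between $1/\delta$ and $\log(1/\delta)$ is not itself new. Our contributions are the row-by-row bound for all linear methods on all inputs, its saturation at the root leverage score, and the joint rates in Theorem 3. Hiding nonzero responses among zeros, as in Appendix C.3, was used for $\ell_1$ regression by Parulekar et al. (2021). Combining rare bad events through random signs, as in Lemma 5, is in the spirit of Stein (1961).

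## References

D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electronic Communications in Probability*, 18, 2013.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48(4), 2012.

C. Chen, Y. Li, and Y. Sun. Online active regression. *ICML*, 2022. arXiv:2207.05945.

X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX*, 2016.

M. Dereziński, M. K. Warmuth, and D. Hsu. Leveraged volume sampling for linear regression. *NeurIPS*, 2018.

P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. *SODA*, 2006.

A. Gajjar, S. Kumar, A. Makkar, C. Musco, and Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.

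G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.

D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 17, 2016.

M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.

P. Ma, X. Zhang, X. Xing, J. Ma, and M. W. Mahoney. Asymptotic analysis of sampling estimators for randomized numerical linear algebra algorithms. *AISTATS*, 2020.

C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022. arXiv:2111.04888.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

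A. Parulekar, A. Parulekar, and E. Price. L1 regression with Lewis weights subsampling. arXiv:2105.09433, 2021.

H. Singh, C. Musco, and R. Chunara. Active linear regression in the online setting via leverage score sampling.

E. M. Stein. On limits of sequences of operators. *Annals of Mathematics*, 74(1), 1961.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

D. P. Woodruff. Sketching as a tool for numerical linear algebra. arXiv:1411.4357, 2014.
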